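# How much cross-world invariance does a binary outcome require? Sharp thresholds for multiple uncausally related mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several mediators share an unobserved cause, the indirect effect through one of them depends on a joint law of potential mediators that is never observed. For Gaussian mediators and a probit or logit outcome, Jérolon et al. compute this effect by supposing that correlations between potential mediators do not depend on the treatments. Applied to distinct mediators, their hypothesis is the case $r=2$ of a hierarchy in which the moments of degree at most $r$, or the joint laws of $r$ mediators, do not depend on the treatments. We determine how large $r$ must be. If all $K\ge2$ mediators affect the outcome, moments of bounded degree never identify the effect, and joint laws identify it only when $r\ge K$. Approximate identification needs much less. For a weak mediator, and under conditions on the variance of the linear predictor, we find the exact exponential rate at which the identified interval shrinks with $r$. In a model with $K$ equicorrelated mediators and coefficients of order $K^{-1/2}$, the sign of the effect becomes identified at the sharp threshold $r\sim\log K/\log(1+2/w)$ for the probit link and $r\sim w\log^2K/(8\pi^2)$ for the logit link. If moments are constrained, $w$ is the limiting variance of the linear predictor within a treatment arm. If laws are constrained, it is only the part of this variance that is not due to the common cause.

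## 1 Introduction

Natural indirect effects measure how much of the effect of a treatment $T$ on an outcome $Y$ passes through intermediate variables (Robins and Greenland, 1992; Pearl, 2001). With one mediator, they are identified under sequential ignorability (Imai, Keele and Yamamoto, 2010). With several mediators that share a latent cause, the joint indirect effect remains identified, but the effect through a single mediator in general does not (Shpitser, 2013). It involves the joint law of that mediator under one treatment and of the others under the opposite treatment.

Jérolon et al. (2018) address this difficulty with a hypothesis of cross-world invariance: correlations between potential mediators are the same whichever treatments govern them. They give formulas for linear, probit and logit outcomes, and leave robustness to the hypothesis as an open direction. Their algorithm has since been applied to high-dimensional mediators with logistic outcomes (Jérolon et al., 2024).

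Other work on cross-world laws follows two lines. One specifies a parametric joint model or a Gaussian copula (Wang, Nelson and Albert, 2013; Daniel et al., 2015; Kim et al., 2019; Ohnishi, Daniels and Li, 2026). The other leaves the law free and derives bounds, by linear programming or optimal transport (Gabriel, Sachs and Sjölander, 2023; Levis and Bonvini, 2026). To our knowledge, neither says how much of the law has to be specified.

We answer this question for the binary-outcome model of Jérolon et al., by imposing invariance up to an order $r$. There are three results.

- For a fixed model in which all $K$ mediators affect the outcome, only invariance of the full $K$-dimensional law gives exact identification within this hierarchy (Theorem 3.1).
- For a mediator whose contribution to the linear predictor tends to zero, the identified interval shrinks like $e^{-cr}$ for the probit link and like $e^{-c\sqrt r}$ for the logit link (Theorem 3.2). Under invariance of moments we find $c$ exactly. Under invariance of laws, we need $r$ times the largest individual variance contribution to vanish. We then bracket $c$, and find it exactly if the common cause can be recovered from a few mediators.
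- These rates give sharp thresholds on $r$ for the sign of a small effect to be identified (Corollary 3.3).

The proofs use the duality between limited independence and polynomial approximation (Bazzi, 2009; Diakonikolas et al., 2010), in the $L^1$ form of Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Passing from small low-degree components to exact orthogonality by hypercontractivity is also an idea of Dachman-Soled et al. The root-exponential decay of the Hermite coefficients of the logistic function is known (see Goel, Gollakota and Klivans, 2020). Our lower bounds must in addition preserve the observed law in both arms, match whole marginal laws, and lose nothing in the exponent.

We use the following notation:

- $Z=(M^1,\dots,M^K)$: the mediators; $M^k$ is the mediator of interest and $W^k$ collects the others;
- $F$: the standard normal or logistic distribution function, and $f=F'$;
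- $G$: a standard normal variable;
- $H_n$: the Hermite polynomials, orthonormal for the law of $G$;
- $c_n(y,w)=\mathbb E[F(y+\sqrt{w/2}\,G)H_n(G)]$: the Hermite coefficients of the link.

## 2 Brief review of multiple mediation with a binary outcome

We work within one stratum of the pretreatment covariates, which are absorbed in the intercepts. The model is

$$Z(t)=\alpha+\beta t+\Upsilon(t),\qquad \Upsilon(t)\sim\mathcal N(0,\Sigma),\qquad Y(t,z)=\mathbb 1\{\alpha_3+\beta_3t+\gamma^\top z+\epsilon>0\}.$$

Here $\Sigma$ is positive definite and $\epsilon$ has distribution function $F$. The binary treatment $T$, the error $\epsilon$ and the pair $(\Upsilon(0),\Upsilon(1))$ are independent.

We call the joint law $P$ of this pair the *coupling*. Every coupling gives the same law of the observed variables $(T,Z,Y)$. Every coupling also satisfies the sequential ignorability assumption (SIMMA) of Jérolon et al. The mediators are uncausally related: each is a function of $T$ and of the latent pretreatment pair, and none enters the equation of another.

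Fix $k$ and $t\in\{0,1\}$. The effect of interest is

$$\delta=\mathbb E\big[Y(t,M^k(1),W^k(t))-Y(t,M^k(0),W^k(t))\big].$$

Put

$$h=\alpha_3+\beta_3t+\gamma^\top(\alpha+\beta t)+(1-2t)\gamma_k\beta_k,$$

$$I_0=\gamma^\top\Upsilon(t),\qquad I=I_0+\gamma_k\{\Upsilon^k(1-t)-\Upsilon^k(t)\},\qquad V=\gamma^\top\Sigma\gamma.$$

Then $I_0\sim\mathcal N(0,V)$, while the law of $I$ depends on $P$. Corollary 3.3 of Jérolon et al. assigns to $\delta$ the value

$$\delta_*=(1-2t)\big\{\mathbb EF(h+I_0)-\mathbb EF(h-(1-2t)\gamma_k\beta_k+I_0)\big\}.$$

The true effect is

$$\delta=\delta_*+(1-2t)B(P),\qquad B(P)=\mathbb E_PF(h+I)-\mathbb EF(h+I_0).$$

## 3 Extension to invariance of higher order

### 3.1 Assumptions

For $\mathbf t\in\{0,1\}^K$, write $\Upsilon(\mathbf t)=(\Upsilon^1(t_1),\dots,\Upsilon^K(t_K))$. For $r\ge1$ we consider two hypotheses.

- **(M$_r$), invariance of moments.** For each polynomial $q$ of degree at most $r$, $\mathbb Eq(\Upsilon(\mathbf t))$ does not depend on $\mathbf t$.
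- **(L$_r$), invariance of laws.** For each set $J$ of at most $r$ indices, the law of the subvector $\Upsilon^J(\mathbf t)$ does not depend on $\mathbf t$.

Hypothesis (L$_r$) implies (M$_r$). Hypothesis (M$_2$) says that $\mathrm{cor}(M^i(t'),M^j(t''))$ is free of $t',t''$ for $i\ne j$.

**Remark.** The displayed hypothesis of Jérolon et al. also allows $i=j$. Read in that way, it forces $\Upsilon(0)=\Upsilon(1)$, so that the treatment shifts the mediators of all individuals by exactly the same amount. All orders of invariance then hold and $\delta=\delta_*$. We do not dispute that case; we study what is left without it.

Write $\Sigma=\Sigma_U+D$, with $\Sigma_U$ positive semidefinite and $D=\mathrm{diag}(d_j^2)$, $d_j>0$. Such a decomposition always exists. It defines the *reference coupling* $P_0$:

$$\Upsilon(t')=U+e(t'),\qquad U\sim\mathcal N(0,\Sigma_U),\qquad e(0),e(1)\sim\mathcal N(0,D),$$

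where $U,e(0),e(1)$ are independent. This coupling satisfies (L$_K$), so $B(P_0)=0$. We set

$$a_j=|\gamma_j|d_j,\qquad v=\sum_ja_j^2,\qquad s=|\gamma_k|\sqrt{\Sigma_{kk}}.$$

Thus $v\le V$ is the variance of the linear predictor that is not due to the common cause $U$.

The *identified set* under a hypothesis is the set of values of $\delta$ over all couplings that satisfy it. By convexity it is an interval, and it contains $\delta_*$. We denote its endpoints by $\delta_*-R^-$ and $\delta_*+R^+$.

### 3.2 Identifiability

**Theorem 3.1.** *Let $K\ge2$ and $\gamma_j\ne0$ for all $j$.*

*(a) Under (M$_r$), for every $n>r$,*

$$R^\pm\ge\frac{a_k\sqrt{v-a_k^2}}{2\sqrt2\,V}\,|c_n(h,V)|.\tag{3.1}$$

*In particular $R^\pm>0$ for every $r$.*

*(b) Under (L$_r$), $\delta$ is identified if and only if $r\ge K$.*

The proof is in Appendix B. Inequality (3.1) only needs $\gamma_k$ and one other coefficient to be nonzero.

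### 3.3 Size of the identified set

Define

$$\kappa(r,w)=\begin{cases}\dfrac r2\log\Big(1+\dfrac2w\Big)&\text{for the probit link},\\[2mm] \pi\sqrt{2r/w}&\text{for the logit link}.\end{cases}$$

We consider a sequence of models with a fixed link. The number of mediators and all parameters may vary, subject to the following condition.

- **(R)** $h$ is bounded, $V\to V_0<\infty$, $v\to v_0>0$, $0<s\to0$, and $\Sigma_{kk}/d_k^2$ is bounded.

A further condition says that the common cause is recoverable from a few mediators.

- **(C)** For every sequence $m\to\infty$, there are sets $J\not\ni k$ with $|J|\le m$ and $\mathrm{Var}(\gamma^\top U\mid\Upsilon^J(t))\to0$ under $P_0$.

It holds for independent mediators with $D=\Sigma$, and for the equicorrelated model of Section 4.

**Theorem 3.2.** *Assume (R) and let $r\to\infty$.*

*(a) Under (M$_r$),*

$$R^\pm=s\exp\{-(1+o(1))\,\kappa(r,V_0)\}.$$

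*(b) Under (L$_r$), if $r\max_ja_j^2\to0$,*

$$s\exp\{-(1+o(1))\,\kappa(r,v_0)\}\le R^\pm\le s\exp\{-(1+o(1))\,\kappa(r,V_0)\}.$$

*(c) If (C) holds in addition to the hypotheses of (b), then*

$$R^\pm=s\exp\{-(1+o(1))\,\kappa(r,v_0)\}.$$

The proof is in Appendix C. When the $a_j$ are of comparable size, the restriction in (b) is just $r=o(K)$. By Theorem 3.1(b), the lower bound cannot extend to $r=K$.

### 3.4 Threshold for the sign of the effect

Let $b=|\beta_k|/\sqrt{\Sigma_{kk}}$ be the standardized effect of the treatment on $M^k$. Let $r^*(w)$ solve $\kappa(r,w)=\log(1/b)$, that is,

$$r^*(w)=\frac{2\log(1/b)}{\log(1+2/w)}\quad\text{(probit)},\qquad r^*(w)=\frac{w\log^2(1/b)}{2\pi^2}\quad\text{(logit)}.$$

**Corollary 3.3.** *Assume (R) and $0<b\to0$. Consider either (M$_r$) with $w=V_0$, or (L$_r$) with $w=v_0$. In the second case, assume also (C) and $r^*(v_0)\max_ja_j^2\to0$. Fix $\varepsilon\in(0,1)$.*

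- *If $r\le(1-\varepsilon)r^*(w)$, then $R^\pm/|\delta_*|\to\infty$. The identified set eventually contains effects of both signs.*
- *If $r\ge(1+\varepsilon)r^*(w)$, then $R^\pm/|\delta_*|\to0$. Hence $\delta/\delta_*\to1$ uniformly over the admissible couplings.*

*For (L$_r$) without (C), the first statement holds with $w=v_0$ and the second with $w=V_0$.*

The proof is in Appendix D.

## 4 Examples

### 4.1 Two mediators

Take a probit outcome, $K=2$, $\Sigma=D=\mathrm{Id}$, $\gamma=(1,1)$, $t=0$, and choose the intercept so that $h=0$. The mediators are independent in each arm, and (M$_2$) makes them uncorrelated across arms. With $n=3$, inequality (3.1) gives

$$R^\pm\ge\frac1{32\sqrt{3\pi}}>0.0101.$$

For $\beta_k=0.04$ we have $\delta_*=\Phi(0.04/\sqrt3)-\tfrac12<0.0093$. The true effect can therefore be negative, even though the observed-data model and the correlation hypothesis are exactly correct.

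### 4.2 Many equicorrelated mediators

Let $K$ be even, and fix $\lambda\ne0$, $c\in\mathbb R$ and $v_0>0$. Take $\Sigma=\mathrm{Id}+\lambda^2\mathbf 1\mathbf 1^\top$, $D=\mathrm{Id}$, $\alpha=0$, fixed $\alpha_3,\beta_3$, and

$$\gamma_j=(-1)^j\sqrt{v_0/K}+c/K,\qquad |\beta_j|=K^{-1/2}.$$

This scaling keeps the Mahalanobis distance between the two arms bounded. We have $V_0=v_0+\lambda^2c^2$ and

$$\mathrm{Var}(\gamma^\top U\mid\Upsilon^J(t))=\frac{\lambda^2c^2}{1+\lambda^2|J|}.$$

Conditions (R) and (C) hold, $\max_ja_j^2=O(1/K)$, and $\log(1/b)\sim\frac12\log K$. Corollary 3.3 gives the following thresholds.

| Hypothesis | Probit | Logit |
|---|---|---|
| (M$_r$) | $\dfrac{\log K}{\log(1+2/V_0)}$ | $\dfrac{V_0\log^2K}{8\pi^2}$ |
| (L$_r$) | $\dfrac{\log K}{\log(1+2/v_0)}$ | $\dfrac{v_0\log^2K}{8\pi^2}$ |

## 5 Discussion

With a linear outcome, the individual indirect effects do not depend on the coupling. With a binary outcome and many weak mediators, as in Section 4.2, no fixed order of invariance determines even their signs. On the other hand, a logarithmic or squared logarithmic order is enough for the formula of Jérolon et al. to be accurate. Under (L$_r$) and (C), the variance due to the common cause does not enter the threshold.

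The lower bounds also limit sensitivity analysis. For $r\ge2$, our couplings have exactly the covariance matrix of $P_0$, including the correlation between $M^j(0)$ and $M^j(1)$. Knowing all cross-world correlations would therefore not exclude them.

Two natural restrictions do not remove the difficulty either. First, requiring the density with respect to $P_0$ to stay in $[1-\eta,1+\eta]$, for a fixed $\eta\in(0,1)$, only multiplies the lower bounds by $\eta$. Second, one may require $\mathrm{cor}(M^j(0),M^j(1))\ge1-\eta$ for all $j$. Our constructions meet this requirement once $D$ is replaced by $\eta D$, and the lower bounds then hold with $\eta v_0$ in place of $v_0$. The orders $\log K$ and $\log^2K$ persist in both cases.

Our results concern Gaussian mediators and the leading term of the exponent. The thresholds should not be read as numerical recommendations for moderate $K$, where (3.1) is the usable bound. The exact constant under (L$_r$) remains open when (C) fails.

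## Appendix A. Hermite coefficients of the link

We use the identities $H_n'=\sqrt nH_{n-1}$ and $\mathbb E[H_n(G)u(G)]=\mathbb Eu^{(n)}(G)/\sqrt{n!}$. We also use Cramér's inequality in the form of Indritz (1961):

$$|H_n(x)|\le e^{x^2/4}\qquad\text{for all }n\ge0,\ x\in\mathbb R.\tag{A.1}$$

With $\tau=\sqrt{w/2}$, we have $c_n(y,w)=\tau^n\,\mathbb EF^{(n)}(y+\tau G)/\sqrt{n!}$.

Put $\psi_n(x)=H_n(\sqrt2x)e^{-x^2/2}$. Then $|\psi_n|\le1$ by (A.1). For smooth $u$ whose derivatives grow at most polynomially, a change of variable gives

$$\mathbb E[\psi_n(G)u(G)]=\frac{2^{-(n+1)/2}}{\sqrt{n!}}\;\mathbb Eu^{(n)}(G/\sqrt2).\tag{A.2}$$

In particular, $\psi_n(G)$ is orthogonal to polynomials in $G$ of degree less than $n$.

**Lemma A.1.** *Let $w$ range over a compact subset of $(0,\infty)$.*

*(i) For all $n\ge1$, $\sup_y|c_n(y,w)|\le Ce^{-\kappa(n,w)}$.*

*(ii) For $y$ in a compact set and all large $n$,*

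$$\max\{|c_n(y,w)|,|c_{n+1}(y,w)|\}\ge C^{-1}n^{-3/4}e^{-\kappa(n,w)}.$$

*The constant $C$ and the meaning of "large" depend only on the compact sets.*

*Proof.* The characteristic function of $f$ is $\hat f(\omega)=e^{-\omega^2/2}$ or $\hat f(\omega)=\pi\omega/\sinh(\pi\omega)$. Fourier inversion gives

$$c_n(y,w)=\frac1{\pi\sqrt{n!}}\,\mathrm{Re}\Big\{i^{n-1}\int_0^\infty x^{n-1}e^{-x^2/2}\hat f(x/\tau)e^{iyx/\tau}\,dx\Big\}.$$

Let $N_n$ have the chi law with $n$ degrees of freedom. Its density is $x^{n-1}e^{-x^2/2}/k_n$, where $k_n=2^{n/2-1}\Gamma(n/2)$. Stirling's formula gives $k_n/\sqrt{n!}\asymp n^{-3/4}$. The variables $\xi_n=N_n-\sqrt n$ converge in law to $\mathcal N(0,1/2)$. By Gaussian concentration, $\sup_n\mathbb Ee^{c|\xi_n|}<\infty$ for every $c$.

For the probit link, put $\theta=(1+\tau^{-2})^{-1/2}$ and $\lambda=y\theta/\tau$. Note that $\theta^n=e^{-\kappa(n,w)}$. The integral equals

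$$k_n\theta^n\,\mathbb Ee^{i\lambda N_n}=k_n\theta^ne^{i\lambda\sqrt n}\{e^{-\lambda^2/4}+o(1)\}.$$

For the logit link, $(\log\hat f)'(\omega)=1/\omega-\pi\coth(\pi\omega)$ lies in $(-\pi,0)$ for $\omega>0$ and tends to $-\pi$. Hence $\hat f(N_n/\tau)/\hat f(\sqrt n/\tau)$ is at most $e^{\pi|\xi_n|/\tau}$, and equals $e^{-\pi\xi_n/\tau}(1+o_P(1))$. With $\lambda=y/\tau$, the integral equals

$$k_n\hat f(\sqrt n/\tau)\,e^{i\lambda\sqrt n}\{e^{(iy-\pi)^2/(4\tau^2)}+o(1)\},$$

and $\hat f(\sqrt n/\tau)\asymp\sqrt n\,e^{-\kappa(n,w)}$.

In both cases, uniformly on compact sets,

$$c_n(y,w)=A_n\,\mathrm{Re}\{i^{n-1}e^{i\lambda\sqrt n}(z_0+o(1))\}.$$

Here $z_0$ is bounded away from zero, and $A_n$ is of order $n^{-3/4}e^{-\kappa(n,w)}$ (probit) or $n^{-1/4}e^{-\kappa(n,w)}$ (logit). From $n$ to $n+1$ the phase advances by $\pi/2+o(1)$, and $A_{n+1}\asymp A_n$. This proves (ii). Bounding the integral by its value at $y=0$ proves (i). ∎

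**Remark.** By (A.2), the $L^1$ distance from $F(G)$ to polynomials in $G$ of degree $r$ is at least $2^{-1/2}|c_n(0,1)|$ for each $n>r$. By (A.1), it is at most $\mathbb Ee^{G^2/(2w)}\sum_{n>r}|c_n(0,w)|$ for each $w>1$. The degree needed to approximate the logistic function within $\varepsilon$ is therefore $(1+o(1))\log^2(1/\varepsilon)/(2\pi^2)$. Diakonikolas et al. (2021) give the bounds $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$. We claim no priority for this one-dimensional fact, which may be contained in classical weighted approximation theory.

## Appendix B. Proof of Theorem 3.1

### B.1 Perturbations of the reference coupling

In the lower-bound constructions, expectations refer to the reference model for $(U,e(0),e(1))$. With the convention $\mathrm{sgn}(0)=1$, put

$$G_j=\mathrm{sgn}(\gamma_j)\,e^j(t)/d_j\quad(j\ne k),\qquad G_k=\mathrm{sgn}(\gamma_k)\,e^k(1-t)/d_k,$$

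$$A=\gamma^\top U,\qquad \sigma^2=v-a_k^2,\qquad S=\sigma^{-1}\sum_{j\ne k}a_jG_j.$$

Then $I=A+\sigma S+a_kG_k$. The three terms are independent, and $\mathrm{Var}(A)=V-v$.

Given $\chi$ with $|\chi|\le1$ and $\mathbb E\chi=0$, let $P_\pm$ be the law of $(\Upsilon(0),\Upsilon(1))$ under the density $1\pm\chi$. A family of variables keeps its law if the conditional expectation of $\chi$ given that family vanishes. If both $\Upsilon(0)$ and $\Upsilon(1)$ keep their laws, then $P_\pm$ are couplings and

$$B(P_\pm)=\pm\mathbb E[\chi F(h+I)].\tag{B.1}$$

### B.2 Invariance of moments

Let $x=(A/\sqrt{V-v},\,S,\,G_k)$, a standard normal vector in $\mathbb R^3$. If $V=v$, take for $x_1$ an independent standard normal variable, adjoined to $U$. Then $I=\sqrt V\,u^\top x$ for the unit vector $u=(\sqrt{V-v},\sigma,a_k)/\sqrt V$. For $n>r$, define

$$\chi=\frac{(-1)^n}{\sqrt{2^nn!}}\;e^{|x|^2/2}\;\partial_2\,\partial_3\,\partial_u^{\,n-2}e^{-|x|^2}.$$

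*Boundedness.* For any unit vector $u'$, inequality (A.1) gives

$$|\partial_{u'}^ne^{-|x|^2}|=\sqrt{2^nn!}\,|H_n(\sqrt2\,u'^\top x)|\,e^{-|x|^2}\le\sqrt{2^nn!}\,e^{-|x|^2/2}.$$

By a theorem of Banach (1938), a symmetric multilinear form on a Euclidean space has the same maximal absolute value over tuples of unit vectors as over tuples of equal unit vectors. Applied to the $n$-th derivative of $e^{-|x|^2}$ at $x$, it gives $|\chi|\le1$.

*Observed law.* The product of $\chi$ and the density of $x$ is a derivative with respect to $x_2$, so it integrates to zero in $x_2$. Hence $\mathbb E[\chi\mid U,e(1-t)]=0$. The same argument in $x_3$ gives $\mathbb E[\chi\mid U,e(t)]=0$. Thus $P_\pm$ are couplings.

*Moments.* If $q$ is a polynomial of degree at most $r$ in $(\Upsilon(0),\Upsilon(1))$, then $\mathbb E[q\mid x]$ is a polynomial of degree at most $r$ in $x$. Integrating by parts $n$ times gives $\mathbb E[\chi q]=0$. Thus $P_\pm$ satisfy (M$_r$).

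*Effect.* The same integrations by parts give

$$\mathbb E[\chi F(h+I)]=2^{-3/2}\,\frac{\sigma a_kV^{(n-2)/2}}{\sqrt{2^nn!}}\;\mathbb EF^{(n)}\big(h+\sqrt{V/2}\,G\big)=\frac{\sigma a_k}{2\sqrt2\,V}\,c_n(h,V).$$

With (B.1), this proves (3.1). By Lemma A.1(ii), $c_n(h,V)\ne0$ for infinitely many $n$. This completes part (a).

### B.3 Invariance of laws

Under (L$_K$), $I$ and $I_0$ have the same law, so $\delta=\delta_*$.

For $r<K$, take $\chi=\psi_n(G_k)\prod_{j\ne k}\psi_1(G_j)$ with $n\ge1$. Its factors are independent and centered. Each of $\Upsilon(0)$, $\Upsilon(1)$ and $\Upsilon^J(\mathbf t)$ with $|J|<K$ is a function of reference variables that omit at least one of $G_1,\dots,G_K$. All of them therefore keep their laws, and $P_\pm$ satisfy (L$_r$).

Apply (A.2) in each coordinate. Since $A+\sum_ja_jG_j/\sqrt2$ has variance $V-v/2$, we find that $\mathbb E[\chi F(h+I)]$ is a positive multiple of $c_{n+K-1}(h,2V-v)$. This is nonzero for some $n$, by Lemma A.1(ii). ∎

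## Appendix C. Proof of Theorem 3.2

### C.1 Upper bounds

For (a) and (b), take $J=\emptyset$ and $w_0=V_0$. For (c), take $w_0=v_0$ and a set $J$ given by (C) with $|J|\le\sqrt r$. Let

$$\mu=\mathbb E[I_0\mid\Upsilon^J(t)],\qquad \rho^2=\mathrm{Var}(I_0\mid\Upsilon^J(t)),\qquad m=r-|J|.$$

The variable $\mu$ is linear in $\Upsilon^J(t)$, and $I_0-\mu\sim\mathcal N(0,\rho^2)$. We have $m\sim r$ and $\limsup\rho^2\le w_0$. In case (c), the latter follows from $\rho\le\sqrt v+\mathrm{Var}(\gamma^\top U\mid\Upsilon^J(t))^{1/2}$.

Fix $\varepsilon>0$, and put $w=(1+\varepsilon)^2w_0$ and $\tau=\sqrt{w/2}$. Define

$$Q_y(x)=\sum_{n\le m}c_n(h+y,w)H_n(x/\tau),\qquad \mathcal E_y(x)=F(h+y+x)-Q_y(x).$$

For every admissible coupling,

$$\mathbb EQ_\mu(I-\mu)=\mathbb EQ_\mu(I_0-\mu).\tag{C.1}$$

If $J=\emptyset$, this follows from (M$_r$). Otherwise, since $k\notin J$, the two sides are the expectations of one function evaluated at $\Upsilon(\mathbf t)$ for two values of $\mathbf t$. That function is a polynomial of degree at most $m$ whose coefficients are bounded functions of the coordinates in $J$. Each of its terms is integrable and involves at most $r$ coordinates, so (L$_r$) gives (C.1).

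By (A.1) and Lemma A.1(i), the Hermite series and its derivative converge locally uniformly. Consequently

$$|\mathcal E_y'(x)|\le\tau^{-1}\eta_m\,e^{x^2/(2w)},\qquad \eta_m=C\sum_{n>m}\sqrt n\,e^{-\kappa(n,w)}=e^{-(1+o(1))\kappa(m,w)}.$$

Let $\Delta=I-I_0$ and $N=|I_0-\mu|+|\Delta|$. By (C.1) and the mean value theorem,

$$|B(P)|=\big|\mathbb E[\mathcal E_\mu(I-\mu)-\mathcal E_\mu(I_0-\mu)]\big|\le\tau^{-1}\eta_m\,\mathbb E\big[|\Delta|e^{N^2/(2w)}\big].$$

Now $N\le\rho|\xi_1|+s|\xi_2|+s|\xi_3|$, where the $\xi_i$ are standard normal with unknown dependence. Put $p=1+\varepsilon$ and apply Jensen's inequality with weights proportional to $\rho,s,s$. This gives

$$\mathbb Ee^{pN^2/(2w)}\le\mathbb Ee^{p(\rho+2s)^2G^2/(2w)}.$$

The right side is eventually bounded, because $\limsup p(\rho+2s)^2/w\le1/(1+\varepsilon)$. Also $\|\Delta\|_{p'}\le2s\|G\|_{p'}$ for the conjugate exponent $p'$. Hölder's inequality yields $|B(P)|\le C_\varepsilon s\,\eta_m$, uniformly in $P$. Letting $\varepsilon\downarrow0$ proves all the upper bounds.

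### C.2 Lower bound under invariance of moments

Apply (3.1) with $n=r+1$ and $n=r+2$. Under (R), $a_k\asymp s$ and $\sigma^2\to v_0$. Lemma A.1(ii) then gives $R^\pm\ge C^{-1}s\,r^{-3/4}e^{-\kappa(r+1,V)}$. This completes (a).

### C.3 Lower bound under invariance of laws

Matching laws requires orthogonality to all functions of $r$ coordinates, and not only to polynomials. The next lemma shows that this costs little.

Write $S=\sum_{j\ne k}\sqrt{p_j}\,G_j$, where $p_j=a_j^2/\sigma^2$, and let $\bar p=\max_{j\neq k}p_j$. Let $\mathcal V$ be the space of integrable functions of $(G_j)_{j\ne k}$ which, for fixed magnitudes $|G_j|$, are polynomials of degree at most $r$ in the signs of the $G_j$. It contains every integrable function of at most $r$ of these variables.

**Lemma C.1.** *Let $r<m\le2r$, $n\ge m$ and $3r\bar p\le1$. If $|g|\le\ell$, then*

$$\inf_{q\in\mathcal V}\mathbb E|g(S)-q|\ge|\mathbb E[\psi_n(S)g(S)]|-2\ell(2e)^r(3r\bar p)^{(m-r)/4}.$$

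*Proof.* Let $\Pi$ be the orthogonal projection that, for fixed magnitudes, keeps the terms of degree at most $r$ in the signs. It fixes the product $\prod_jH_{\nu_j}(G_j)$ if at most $r$ of the $\nu_j$ are odd, and annihilates it otherwise. The addition formula reads

$$H_d(S)=\sum_{|\nu|=d}\Big(d!\prod_j\frac{p_j^{\nu_j}}{\nu_j!}\Big)^{1/2}\prod_jH_{\nu_j}(G_j).$$

Hence $\|\Pi H_d(S)\|_2^2=\mathbb P(O_d\le r)$. Here $O_d$ is the number of boxes with an odd count after $d$ balls have been thrown independently with probabilities $p_j$.

Each throw changes this number by $\pm1$. Suppose that $d\ge m$ and $O_d\le r$. During the last $m$ throws the number is at most $r+m\le3r$, and at least $(m-r)/2$ of those throws decrease it. From a state at most $3r$, a decrease has conditional probability at most $3r\bar p$. A union bound over the at most $2^m\le4^r$ sets of decrease times gives

$$\mathbb P(O_d\le r)\le4^r(3r\bar p)^{(m-r)/2}.$$

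The Hermite expansion of $\psi_n(S)$ involves only degrees $d\ge n$, and has norm at most one. The functions $\Pi H_d(S)$ are mutually orthogonal. Therefore

$$\|\Pi\psi_n(S)\|_2\le2^r(3r\bar p)^{(m-r)/4}.\tag{C.2}$$

Replacing $(g,q)$ by $(-g,-q)$ if necessary, assume $\mathbb E[\psi_ng]\ge0$. Let $\mathbb E'$ denote expectation over the signs, with the magnitudes fixed. There are two cases.

- If $\mathbb E'|q|>2\ell$, then $\mathbb E'|g-q|\ge\ell\ge\mathbb E'[\psi_ng]$.
- If $\mathbb E'|q|\le2\ell$, we use the inequality $\|q\|_2\le e^r\|q\|_1$ for polynomials of degree at most $r$ in uniform independent signs (O'Donnell, 2014, Theorem 9.22). It gives $(\mathbb E'q^2)^{1/2}\le2\ell e^r$. We also have $\mathbb E'|g-q|\ge\mathbb E'[\psi_n(g-q)]$ and $\mathbb E'[\psi_nq]=\mathbb E'[(\Pi\psi_n)q]$.

In both cases,

$$\mathbb E'|g-q|\ge\mathbb E'[\psi_ng]-2\ell e^r\{\mathbb E'(\Pi\psi_n)^2\}^{1/2}.$$

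Integrate over the magnitudes, and apply Jensen's inequality and (C.2). ∎

*Construction of the couplings.* Define

$$g(y)=\mathbb E[\psi_1(G)F(y+a_kG)]=\frac{a_k}2\,\mathbb Ef(y+a_kG/\sqrt2),$$

so that $|g|\le a_k$. Let $\mathcal V^U$ be the space of integrable functions of $(U,(G_j)_{j\ne k})$ whose sections lie in $\mathcal V$ for almost every value of $U$. Let $\Lambda$ be the $L^1$ distance from $g(h+A+\sigma S)$ to $\mathcal V^U$.

By the Hahn–Banach theorem, there is a function $\phi$ of $(U,(G_j)_{j\ne k})$ such that $|\phi|\le1$, $\phi$ is orthogonal to $\mathcal V^U$, and

$$\mathbb E[\phi\,g(h+A+\sigma S)]=\Lambda.$$

Take $\chi=\phi\,\psi_1(G_k)$. Since $\psi_1(G_k)$ is centered and independent of $(U,e(t))$, we have $\mathbb E[\chi\mid U,e(t)]=0$. Orthogonality to $\mathcal V^U$ gives

$$\mathbb E[\chi\mid U,e(1-t),e^J(t)]=0\qquad\text{whenever }|J|\le r.$$

Thus $P_\pm$ are couplings, and any $r$ of the $2K$ potential mediators have the same joint law as under $P_0$. In particular (L$_r$) holds, and (B.1) gives $R^\pm\ge\Lambda$.

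*Evaluation of $\Lambda$.* By (A.2) and $\sigma^2+a_k^2=v$,

$$\mathbb E[\psi_n(S)g(y+\sigma S)]=\frac{a_k\sqrt{n+1}}{2\sqrt v}\Big(1-\frac{a_k^2}v\Big)^{n/2}c_{n+1}(y,v).\tag{C.3}$$

Fix $\varepsilon\in(0,1/2)$ and put $m=r+\lceil\varepsilon r\rceil$. The event $|A|\le\sqrt{2V}$ has probability at least $1/2$, and on it $y=h+A$ stays in a fixed compact set.

Conditionally on $U$ in this event, apply Lemma C.1 with the better of $n=m$ and $n=m+1$. Since $ra_k^2\to0$, the factor $(1-a_k^2/v)^{n/2}$ tends to one. Equation (C.3) and Lemma A.1(ii) give

$$\Lambda\ge C^{-1}a_k\,m^{-1/4}e^{-\kappa(m+1,v)}-2a_k(2e)^r(3r\bar p)^{\varepsilon r/4}.$$

Because $r\bar p\to0$, the second term is eventually smaller than $a_ke^{-Lr}$ for every fixed $L$. Since $\kappa(m+1,v)=O(r)$, it is negligible. Hence

$$R^\pm\ge s\exp\{-(1+o(1))\,\kappa((1+\varepsilon)r,v_0)\}.$$

Letting $\varepsilon\downarrow0$ completes (b) and (c). ∎

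## Appendix D. Proof of Corollary 3.3

By the mean value theorem, $|\delta_*|=sb\,\mathbb Ef(\tilde h+I_0)$ for some $\tilde h$ with $|\tilde h-h|\le sb$. Under (R), it follows that $|\delta_*|\asymp sb$.

The identified sets decrease with $r$. It is therefore enough to consider $r=\lfloor(1-\varepsilon)r^*(w)\rfloor$ and $r=\lceil(1+\varepsilon)r^*(w)\rceil$. Both tend to infinity, and Theorem 3.2 gives

$$\log\frac{R^\pm}{|\delta_*|}=\log(1/b)-(1+o(1))\,\kappa(r,w)+O(1).$$

The ratio $\kappa(r,w)/\log(1/b)$ tends to $1\mp\varepsilon$ for the probit link and to $\sqrt{1\mp\varepsilon}$ for the logit link. This proves both statements. Without (C), use the two bounds of Theorem 3.2(b) separately. ∎
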